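# Each Latent Factor Saves One Power of p: Stage-wise Neural Network Variable Selection for Arbitrary Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage-wise neural network selection repeatedly adds the variable whose input weights have the largest gradient. It costs $O(np)$ and is meant to find nonlinear effects and interactions. With independent predictors it cannot do so in general, because locating $s$ interacting variables can take order $p^s$ gradient queries. We show that latent factors among the predictors remove this barrier, and we determine by exactly how much. For continuous predictors from an exponential-family factor model, the worst-case query complexity is $p^{\max(1,s-\rho)}$, where $\rho$ is the rank of the loadings of the relevant variables. For finite-valued predictors, one generic factor makes it linear in $p$. We also find the exact exponent for each regression function. When $\rho=s$, or in the generic finite-valued case, the gradient rule selects exactly the relevant variables of every regression function, from $O(\log p)$ observations and in time $O(np)$. The networks are trained by gradient descent. No heredity condition, irrepresentable condition or optimization oracle is used.

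## 1 Introduction

Suppose that a response $y$ depends on a vector $x\in\mathbb R^p$ through an unknown function of $s$ coordinates, and that $p$ is much larger than the sample size $n$. For fixed $s$, order $\log p$ observations are enough to identify these coordinates if one can search through all subsets [4]. The difficulty is computational.

Deep neural pursuit (DNP) [2] offers a cheap alternative. It trains a network on the variables selected so far, and then adds the variable with the largest gradient. Yang and Maiti [1] build their ensemble method ENNS on this rule. Their aim is consistent selection when the response is neither linear nor additive.

Their proofs, however, assume uncorrelated predictors and work with a linear or logistic-linear response. This gap cannot be closed under independence. A pure interaction of order $s$ then defeats every method that makes $o(p^s)$ gradient queries of fixed accuracy [6].

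The supplement of [1] also reports an experiment in which all predictors share one latent variable. Correlation appears there as a difficulty to be tolerated. We show that it is what makes the general problem solvable. A network trained on irrelevant variables sees the latent factors. The factors move the distribution of the relevant variables, and this turns their interactions into first-order gradients.

Let $\rho$ be the rank of the loadings of the $s$ relevant variables. Over all regression functions, the worst-case number of queries has the following order.

| Predictors | Queries |
|---|---|
| Independent [6] | $p^s$ |
| Continuous, with latent factors (Theorems 4.3, 4.4) | $p^{\max(1,\,s-\rho)}$ |
| Finite-valued, with one generic factor (Theorems 4.2–4.4) | $p$ |

A stage-wise network algorithm attains these rates from $O(\log p)$ observations, without estimating the factors or loadings. In the last row, and in the second when $\rho=s$, the gradient rule of DNP suffices.

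Section 2 reviews earlier work and Section 3 describes the method. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The assumptions, three propositions and all proofs are in the appendix.

## 2 Related works

### 2.1 Gradient-based selection

Choosing a variable by the gradient at zero weight goes back to grafting [3] and underlies [1, 2]. Guarantees for interactions usually require a hierarchy, in which a variable is found after its partners have been found. See [7] for kernel methods.

### 2.2 The computational barrier

Abbe, Boix-Adserà and Misiakiewicz [5] measure the failure of such a hierarchy by the *leap* of a function. Joshi, Misiakiewicz and Srebro [6] prove that the leap is the exact exponent of the statistical query complexity [23] for i.i.d. coordinates. Our exponent $\ell$ is their notion, taken conditionally on a variable that the learner does not observe.

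### 2.3 Favorable designs

A random perturbation of the design makes a fixed sparse Boolean function easy to learn. This is known for product distributions [8, 9], for network training with about $p$ observations [10], and for Markov random fields [11]. In these results the function is chosen before the perturbation. Theorem 4.2(c) adapts that idea, but our main results allow the function to be chosen after the design.

The closest worst-case result that we know is due to Arpe and Mossel [12]. Given separate samples from $t$ differently biased product distributions, they learn Boolean functions of $s$ variables in time about $p^{s/t}$. We have a single sample, hidden factors and general predictors, and we obtain matching lower bounds.

Correlation is also known to help for parities whose relevant bits are specially correlated [13], for single-index models aligned with a covariance spike [14], and for targets defined on the latent variables themselves [15]. Fan and Gu [16] give risk bounds for sparse networks under factor designs, assuming approximate global minimization.

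### 2.4 Tools

We use the linearization of wide networks [19], Cybenko's duality argument [20], and completeness of exponential families as in instrumental variable regression [21]. The hard functions adapt the invisible objects of tomography [22]. The query lower bound uses the standard Bessel argument [24].

## 3 Proposed Methodology: Stage-wise selection with latent factors

### 3.1 The model

We observe $n$ independent copies of $(x,y)$. Each has an unobserved factor vector $u\in\mathbb R^r$, and
$$\mathbb E[y\mid x,u]=f(x_S),\qquad |S|=s\ge1 .$$
The response may be real or binary. Variable $j$ has a loading $b_j\in\mathbb R^r$. Let $B$ be the matrix with rows $b_j$, and let $\rho=\operatorname{rank}B_S$. We treat two standard designs.

**(E) Exponential-family factors** [17]. Given $u$, the $x_j$ are independent with laws
$$e^{\eta_jx-\psi_j(\eta_j)}\,\nu_j(dx),\qquad \eta_j=b_j\cdot u .$$
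This covers Gaussian, binary, binomial and bounded continuous predictors.

**(G) Gaussian approximate factors** [18]. Here $x=Bu+z$, where $u\sim N(0,I)$ and $z\sim N(0,\Sigma)$ are independent. The matrix $\Sigma$ is well conditioned and otherwise arbitrary.

The function $f$ and the law of $(u,x_S)$ stay fixed as $n$ and $p$ grow. The position of $S$ and the rest of the design are arbitrary within the assumptions of Appendix A. Constants $c,C$ never depend on $n$ or $p$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\mathbb E_n$ for the sample mean.

### 3.2 The network and the score

Let $\sigma\in C^2$ satisfy $|\sigma'|,|\sigma''|\le1$, with $\sigma''$ integrable and not identically zero. The logistic, tanh and softplus functions qualify.

For a set $T$ of $d$ variables put $\tilde x=(x_T/\sqrt d,\,1)$, and put $\tilde x=1$ if $T$ is empty. Draw independent standard Gaussian weights $w_1,\dots,w_K\in\mathbb R^{d+1}$. For a matrix $V$ with rows $V_i$, define
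$$\mathcal D_V=\frac1{\sqrt K}\sum_{i=1}^K\big[\sigma((w_i+V_i)\cdot\tilde x)-\sigma(w_i\cdot\tilde x)\big],\qquad 
\delta_V=\frac1{\sqrt K}\big(\sigma'((w_i+V_i)\cdot\tilde x)\big)_{i\le K}.$$
To *train on $T$* means to draw fresh weights, start from $V=0$, and take $t_0$ gradient steps on the squared loss:
$$V\leftarrow V+\alpha\,\mathbb E_n[(y-\mathcal D_V)\,\delta_V\tilde x^{\top}].\tag{1}$$

Now attach a new input $\varphi(x)$ to the trained network with zero weights. The negative gradient in those weights is
$$G_T(\varphi)=\mathbb E_n[(y-\mathcal D_V)\,\delta_V\,\varphi(x)].\tag{2}$$
We call $|G_T(\varphi)|$ the *score* of the candidate $\varphi$. Its *new variables* are those of its arguments that lie outside $T$. We use two kinds of candidates.

- **Linear candidates** are the $x_j$ with $j\notin T$. They give the rule of DNP.
- **Block candidates of order $k$** are $\cos(\omega\cdot x_A)$ and $\sin(\omega\cdot x_A)$, where $|A|\le D$, $1\le|A\setminus T|\le k$ and $\omega\in2^{-D}\mathbb Z^A\cap[-D,D]^A$. For bounded $D$ and $|T|$, there are $O(p^k)$ of them.

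### 3.3 The algorithm

**Algorithm 1.** Repeat steps 1–3 independently $R$ times on the same data.

1. Let $T$ be a uniformly random set of $h$ variables.
2. Do the following $s_0$ times: train on $T$, find the candidate with the largest score, and add its new variables to $T$.
3. For each $j\in T$, train on $T\setminus\{j\}$. Report $j$ if some candidate whose only new variable is $j$ has score above $\tau$.

Return the set $\hat S$ of variables reported in more than half of the runs.

The vote is taken from ENNS. Here the runs differ in their starting variables and initial weights, and no bootstrap is needed.

## 4 Theoretical Guarantee

For $\eta\in\mathbb R^S$, let $F(\eta)$ be the conditional mean of $f(x_S)$ when $B_Su$ is replaced by $\eta$. Thus $\mathbb E[y\mid u]=F(B_Su)$. Call $j\in S$ **visible** if the function $u\mapsto(\partial_jF)(B_Su)$ is not identically zero.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. Suppose that every $j\in S$ is visible. There are tuning parameters and a constant $C$, independent of $n$ and $p$, such that for $p\ge C$ and $n\ge C\log p$, Algorithm 1 with linear candidates satisfies*
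$$\mathbb P(\hat S\ne S)\le C/n+e^{-R/8}\tag{3}$$
*and uses at most $CRnp$ operations.*

*If $r=1$ and $b_j^2\ge\kappa$ for all $j$, the same holds with $h=0$, that is, starting from the null model.*

In the last case the early selections may all be false. They still do useful work, since they expose the factor to the network.

The next theorem shows that the design can guarantee visibility, whatever the function is.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. Every relevant variable is visible in each of the following cases.*

*(a) $\rho=s$, and $f$ is arbitrary.*

*(b) The design is (E), the support $\mathcal X$ of $x_S$ is finite, $B_S^\top$ is injective on $\mathcal X+\mathcal X$, and $f$ is arbitrary. For every $r\ge1$, this excludes only finitely many proper subspaces of matrices $B_S$.*

*(c) $f$ is fixed, $r\ge1$, and $B_S$ lies outside a Lebesgue null set depending on $f$.*

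*Conversely, under Assumptions 3 and 5, if $\rho<s$ then some $f$ has no visible variable.*

We now ask what happens when there are too few factors. A *query of tolerance $\theta$* is a function $q_0(x)+yq_1(x)$ with $\|q_1\|_2\le1$. It is answered by any number within $\theta$ of its mean. Up to scaling, this includes every coordinate of a squared-loss gradient for any architecture. For binary $y$ it includes every statistical query.

In design (E), put $g_A=\mathbb E[y\mid u,x_A]$ for $A\subseteq S$. Define the **conditional leap** $\ell$ as the least $k\ge1$ such that
$$\text{for every }J\subsetneq S\text{ there is }I\subseteq S\setminus J\text{ with }|I|\le k\text{ and }g_{J\cup I}\ne g_J .$$
Since every variable of $S$ is relevant, $g_S\neq g_J$, and so $\ell\le s$.

**Theorem 4.3.** *Let Assumptions 1–3 hold.*

*(a) With suitable constant tuning parameters and block candidates of order $\ell$, Algorithm 1 satisfies (3) for $p\ge C$ and $n\ge C\log p$. It uses at most $CRnp^\ell$ operations. A single run can be carried out with $Cp^\ell$ queries of tolerance $1/C$, and it then returns $S$ with probability at least $3/4$.*

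*(b) Suppose that each $j\in S$ belongs to a group of at least $c_0p$ variables sharing $(b_j,\nu_j)$, where $c_0>0$ is fixed and the groups are disjoint. Let the support be an unknown choice of one variable from each group. For large $p$, an algorithm that finds every such support with probability at least $1/2$ needs $c\,\theta^2p^\ell$ queries. This holds even if it knows $f$ and the design.*

Designs as in (b) exist for every $B_S$. One can use half of the variables for the groups, and let the other loadings cycle through a basis of $\mathbb R^r$. The exponent for each regression function is therefore exactly $\ell$.

The order of the sample size is also optimal. Given the predictors, $n$ binary responses distinguish at most $2^n$ supports.

**Theorem 4.4.** *Let Assumptions 1–3 hold.*

*(a) Every $f$ satisfies $\ell\le\max(1,s-\rho)$. If every relevant variable is visible, then $\ell=1$.*

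*(b) Under Assumption 5, for every $B_S$, some $f$ with values in $[0,1]$ has $\ell=\max(1,s-\rho)$.*

*(c) Let Assumption 5 hold, let $r<s$, and let $p$ be large. For every design there are $[0,1]$-valued functions $f_S$, one for each set $S$ of size $s$, such that finding $S$ with probability $1/2$ from a binary response with mean $f_S(x_S)$ needs $c\,\theta^2p^{s-r}$ queries. Each $f_S$ is at $L^2$ distance at least $c$ from every function that omits one of its variables.*

The reason for the exponent is that $B_S^\top x_S$ is a complete sufficient statistic for $u$ based on $x_S$. Seeing how the response varies with $u$ therefore amounts to seeing $\rho$ linear combinations of the relevant variables. For continuous predictors, $s-\rho$ coordinates remain to be guessed. For finite-valued predictors, one generic combination already determines $x_S$.

The tuning parameters need not be known in advance. A remark in Appendix B gives a single procedure that is consistent for all $f$ covered by Theorem 4.1, as $p\to\infty$ and $n/\log p\to\infty$. Any second-stage estimator fitted on $x_{\hat S}$ then equals its oracle version with probability tending to one.

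## 5 Examples

The examples in this section are analytic. We report no simulations.

**A pure interaction.** Let $x_j=(z_j+tu)/\sqrt{1+t^2}$, with independent standard normal $u$ and $z_j$. This is the correlated design of [1] before truncation. Let
$$\mathbb P(y=1\mid x)=\tfrac12+\tfrac14\prod_{j\in S}\operatorname{sign}(x_j).$$
For $t=0$, selection needs order $p^s$ queries. For $t\ne0$, the function $F-\frac12$ is a product of strictly increasing odd functions of the $\eta_j$, so every variable is visible. The gradient rule, started from the null model, then finds $S$ in time $O(np)$. For even $s$ this happens although every $\operatorname{Cov}(y,x_j)$ is zero.

**Genotypes.** Given a scalar ancestry variable $u$, let the $x_j$ be independent binomials with two trials and log-odds $c_j+b_ju$. Suppose that $\sum_{j\in S}m_jb_j\ne0$ for every nonzero $m\in\{-4,\dots,4\}^S$. By Theorems 4.1 and 4.2(b), every pattern of interaction among the $s$ loci is found in time linear in the number of loci.

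## 6 Conclusion

Stage-wise neural network selection can find arbitrary interactions in linear time, provided that the predictors share enough latent factors. For continuous predictors in design (E), each unit of loading rank lowers the worst-case exponent by exactly one, until the exponent reaches one.

The results have several limits. The sparsity $s$ is fixed, and the constants come partly from compactness and may be very large. Our network has one hidden layer and is re-initialized at each stage, unlike the deep networks in [1, 2]. The lower bounds count queries, and algebraic methods can run polynomially faster than such bounds [25]. Explicit rates for growing $s$ or weak factors remain open.

# Supplementary material

## A Assumptions and propositions

### A.1 Assumptions

Fix $M\ge1$ and $\kappa>0$.

**Assumption 1 (Response).** $\mathbb Ey^4\le M$, and $|f(x)|\le Ce^{C|x|}$ for some $C$. Every $j\in S$ is relevant, meaning that $f(x_S)$ is not almost surely a function of $x_{S\setminus\{j\}}$.

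**Assumption 2 (Factors).** The vector $u$ has a Lebesgue density and $\mathbb Ee^{|u|^2/M^2}\le2$. Also $|b_j|\le M$ for all $j$, and $p^{-1}\sum_jb_jb_j^\top\succeq\kappa I$.

**Assumption 3 (Design E).** Each $\nu_j$ is a probability measure whose cumulant generating function satisfies $|\psi_j'(0)|\le M$ and $M^{-1}e^{-M|\eta|}\le\psi_j''(\eta)\le M$.

This holds for Gaussian laws, and for laws on a fixed bounded interval with variance bounded below. Under it, the law of $(u,x_S)$ has the same null sets as the product of the law of $u$ with $\nu_S=\bigotimes_{j\in S}\nu_j$.

**Assumption 4 (Design G).** $M^{-1}I\preceq\Sigma\preceq MI$.

**Assumption 5 (Continuous predictors).** On a fixed interval $[a_0,a_1]$, every $\nu_j$ has a density between $1/M$ and $M$.

In both designs, $x_j-\mathbb E[x_j\mid u]$ is conditionally sub-Gaussian with variance proxy $M$, and $|\mathbb E[x_j\mid u]|\le M+M^2|u|$. The $x_j$ are therefore uniformly sub-Gaussian.

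### A.2 Propositions

For an integrable random variable $Y$, define the seminorm
$$N_T(Y)=\Big(\mathbb E_w\big(\mathbb E[Y\sigma'(w\cdot\tilde x)]\big)^2\Big)^{1/2},\qquad w\sim N(0,I_{d+1}).$$
Call a computation *$\theta$-accurate* if, whenever $|V|\le t_0+1$, the means used in (1) and (2) are within $\theta$ of their population values in norm.

The first proposition identifies what the score of a trained network measures. It does not use the factor structure.

**Proposition A.1.** *Given $\bar d$, $\Lambda\ge1$ and $\varepsilon,\vartheta>0$, there are $\alpha,t_0,K,\theta$ and bounded sets $\mathcal W_d$ of initial weights, for $d\le\bar d$, each of probability at least $1-\vartheta$, with the following property. Suppose that*
$$\varphi=m(\tilde x)+\varphi^\circ+\xi,\qquad \mathbb E[\varphi^\circ\mid\tilde x]=0,$$
*where $m$ is $\Lambda$-Lipschitz, $|m(0,1)|\le\Lambda$, and $y,|\tilde x|,\varphi,\varphi^\circ$ have $L^4$ norms at most $\Lambda$. Then every $\theta$-accurate computation started in $\mathcal W_d$ satisfies*
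$$\big|\,|G_T(\varphi)|-N_T(y\varphi^\circ)\big|\le\varepsilon+\|y\|_2\|\xi\|_2 .$$

**Proposition A.2.** *Fix $\bar d,D,t_0,K,\theta$ and bounded sets $\mathcal W_d$. If $n\ge C\log p$, then with probability at least $1-C/n$ the sample means are $\theta$-accurate simultaneously for all $|T|\le\bar d$, all candidates and all weights in these sets.*

Call $T$ *informative* if $|T|^{-1}\sum_{j\in T}b_jb_j^\top\succeq(\kappa/4)I$. The last proposition says that such a set reveals the factors, and that the signal does not fade as the set grows.

**Proposition A.3.** *The following hold uniformly over the admissible designs.*

*(i) For every $\varepsilon>0$ there are $h_1$ and $\Lambda$ such that each informative $T$ with $|T|\ge h_1$ admits a $\Lambda$-Lipschitz map $\hat u$, bounded by $\Lambda$, with $\|\hat u(\tilde x)-u\|_2\le\varepsilon$.*

*(ii) Let $Y\in L^2$ be a fixed function of $(u,x_S)$ with $\mathbb E[Y\mid u]\not\equiv0$. There are $\Delta>0$ and $h_0$ such that $N_T(Y)\ge\Delta$ for every informative $T$ with $|T|\ge h_0$.*

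## B Proof

The Fourier transform of $\sigma''$ is continuous and not identically zero. Fix $\lambda\ne0$ at which it does not vanish. For a finite signed measure $\mu$ and a real measurable function $X$,
$$\int\sigma'(X+c)\,d\mu=0\ \text{ for all }c\in\mathbb R\quad\Longrightarrow\quad\int e^{i\lambda X}d\mu=0.\tag{4}$$
To see this, differentiate in $c$ and take the Fourier transform in $c$ at $\lambda$.

### Proof of Proposition A.1

Write $N=N_T$. Each choice below can be made for all $d\le\bar d$ at once.

*Step 1: compactness.* We claim that there is $\varepsilon_1>0$ such that, for all $\tilde x$ and $m$ as in the statement and every random variable $e$ with $\|e\|_2\le\Lambda$,
$$N(e)\le\varepsilon_1\quad\Longrightarrow\quad N(e\,m(\tilde x))\le\varepsilon/4.\tag{5}$$

Otherwise there are triples $(e_k,\tilde x_k,m_k)$, with a common $d$, for which $N(e_k)\to0$ and the conclusion fails. By Cauchy–Schwarz, the signed measures $\mu_k(\cdot)=\mathbb E[e_k1\{\tilde x_k\in\cdot\}]$ satisfy $\int(1+|x|^2)\,d|\mu_k|\le\Lambda+\Lambda^3$. Along a subsequence, $\mu_k\to\mu$ weakly and $m_k\to m$ locally uniformly. By the moment bound, $\int\sigma'(w\cdot x)\,d\mu_k$ and $\int\sigma'(w\cdot x)m_k\,d\mu_k$ are uniformly bounded. For each $w$ they converge to the corresponding integrals with $\mu$ and $m$.

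Since $N(e_k)\to0$, we get $\int\sigma'(w\cdot x)\,d\mu=0$ for almost every $w$, and by continuity for all $w$. The last coordinate of $x$ is $1$, so (4) shows that the Fourier transform of $\mu$ vanishes. Hence $\mu=0$ and $N(e_km_k)\to0$. This contradiction proves (5).

*Step 2: the linearized network.* Put $\Phi=\delta_0\tilde x^\top$, $Q=\mathbb E[\Phi\otimes\Phi]$ and $\alpha=\Lambda^{-2}$. Since $|\delta_0|\le1$, we have $0\preceq\alpha Q\preceq I$. Starting from $\bar V^0=0$, define
$$e_t=y-\langle\bar V^t,\Phi\rangle,\qquad H_t=\mathbb E[e_t\Phi],\qquad\bar V^{t+1}=\bar V^t+\alpha H_t .$$
Then
$$\|e_{t+1}\|_2^2\le\|e_t\|_2^2-\alpha|H_t|^2,\qquad H_{t+1}=(I-\alpha Q)H_t .$$
So $|H_t|$ is nonincreasing, $|H_{t_0}|\le\Lambda^2/\sqrt{t_0}$, and $|\bar V^t|\le t$. The last column of $\Phi$ is $\delta_0$. Therefore $e=e_{t_0}$ satisfies
$$\|e\|_2\le\|y\|_2,\qquad\|e\|_4\le(1+t_0)\Lambda,\qquad|\mathbb E[e\delta_0]|\le\Lambda^2/\sqrt{t_0}.$$
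Choose $t_0$ so that the last bound is at most $\varepsilon_1/2$.

*Step 3: finite width.* Let $\mathcal K_K(x,x')=\delta_0(x)\cdot\delta_0(x')$, and let $\mathcal K$ be its mean over the weights. With $(Y',\tilde x')$ an independent copy of $(Y,\tilde x)$,
$$\big|\,|\mathbb E[Y\delta_0]|^2-N(Y)^2\big|=\big|\mathbb E[YY'(\mathcal K_K-\mathcal K)(\tilde x,\tilde x')]\big|\le\|Y\|_2^2\,\|\mathcal K_K-\mathcal K\|_2 .$$
For every $L$,
$$\|\mathcal K_K-\mathcal K\|_2^2\le\sup_{|x|,|x'|\le L}|\mathcal K_K-\mathcal K|^2+8\Lambda^2/L^2 .$$
The supremum tends to zero almost surely as $K\to\infty$, by the uniform law of large numbers. So for any $\varepsilon_2>0$ and all large $K$, there is a bounded set $\mathcal W_d$ of probability at least $1-\vartheta$ on which
$$\big|\,|\mathbb E[Y\delta_0]|-N(Y)\big|\le\varepsilon_2\|Y\|_2$$
for all $Y$ and all admissible laws of $\tilde x$.

Apply this to $e$, $em$ and $y\varphi^\circ$, whose $L^2$ norms are bounded in terms of $\Lambda$ and $t_0$. For small $\varepsilon_2$ we obtain $N(e)\le\varepsilon_1$. By (5), it follows that $|\mathbb E[em\delta_0]|\le\varepsilon/2$. Also $|\mathbb E[y\varphi^\circ\delta_0]|$ is within $\varepsilon/4$ of $N(y\varphi^\circ)$.

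Because $e-y$ is a function of $\tilde x$,
$$\mathbb E[e\varphi\delta_0]=\mathbb E[em\delta_0]+\mathbb E[y\varphi^\circ\delta_0]+\mathbb E[e\xi\delta_0].$$
Hence
$$\big|\,|\mathbb E[e\varphi\delta_0]|-N(y\varphi^\circ)\big|\le3\varepsilon/4+\|y\|_2\|\xi\|_2.\tag{6}$$

*Step 4: the actual iterates.* The bounds on $\sigma'$ and $\sigma''$ give
$$|\mathcal D_V|\le|V||\tilde x|,\qquad|\delta_V-\delta_0|\le\frac{|V||\tilde x|}{\sqrt K},\qquad|\mathcal D_V-\langle V,\Phi\rangle|\le\frac{|V|^2|\tilde x|^2}{2\sqrt K}.$$
For $|V|\le t_0+1$ these imply
$$\big\|(y-\mathcal D_V)\delta_V-(y-\langle V,\Phi\rangle)\delta_0\big\|_2\le\varepsilon_3:=3(t_0+1)^2\Lambda^2/\sqrt K .$$
Let $V^t$ be the computed iterates. As long as $|V^t|\le t_0+1$, the difference $V^{t+1}-\bar V^{t+1}$ equals $(I-\alpha Q)(V^t-\bar V^t)$ plus an error of norm at most $\varepsilon_3+\theta$. If $t_0(\varepsilon_3+\theta)\le1$, induction gives $|V^t-\bar V^t|\le t(\varepsilon_3+\theta)$ for all $t\le t_0$. Consequently
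$$|G_T(\varphi)-\mathbb E[e\varphi\delta_0]|\le\theta+\Lambda\varepsilon_3+\Lambda^2t_0(\varepsilon_3+\theta).$$
This is at most $\varepsilon/4$ for large $K$ and small $\theta$. Combining it with (6) finishes the proof. $\square$

### Proof of Proposition A.2

Each coordinate of (1) or (2) is the mean of a function of $y$ and $x_A$, where $|A|\le C$. Apart from the weights, there are at most $Cp^C$ such functions. Put $X_A=1+|x_A|$. Each function is bounded by $C(|y|+X_A)X_A$.

Split the function according to whether $\max(|y|,X_A)>L$. The part on that event is at most
$$Cy^21\{|y|>L\}+CX_A^21\{X_A>L\},$$
whose expectation is $O(L^{-2})$. Fix $L$ so that this expectation is as small as required.

The first term is a single variable of bounded variance. By Chebyshev's inequality, its sample mean is within any fixed distance of its expectation with probability $1-C/n$. The second term is uniformly sub-exponential. Bernstein's inequality controls it for all $A$ at once, with failure probability $Cp^Ce^{-n/C}$.

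The remaining part is bounded and is Lipschitz in $(w,V)$, which ranges over a bounded set of fixed dimension. A finite net and Hoeffding's inequality control it uniformly, again with failure probability $Cp^Ce^{-n/C}$. This is $O(1/n)$ when $n$ is at least a large multiple of $\log p$. $\square$

### Proof of Proposition A.3

Let $d=|T|$, and put
$$a_T=\frac1d\sum_{j\in T}b_jx_j,\qquad\bar a_T(u)=\mathbb E[a_T\mid u],\qquad\gamma_T(u)=\mathbb E[|\tilde x|^2\mid u].$$
Conditional independence in (E), and $\Sigma\preceq MI$ in (G), give
$$\|a_T-\bar a_T(u)\|_2+\big\||\tilde x|^2-\gamma_T(u)\big\|_2\le C/\sqrt d.\tag{7}$$

The functions $\bar a_T$ and $\gamma_T$ are locally bounded and locally Lipschitz, uniformly in $T$ and in the design. In (G) they are linear and quadratic. In (E) this holds because $\psi_j''$ and $\psi_j'''$ are central moments of uniformly sub-Gaussian laws.

The Jacobian of $\bar a_T$ is $d^{-1}\sum_{j\in T}\psi_j''(b_j\cdot u)\,b_jb_j^\top$, with $\psi_j''$ replaced by $1$ in (G). For informative $T$ it follows that
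$$|\bar a_T(u)-\bar a_T(u')|\ge c_L|u-u'|\quad\text{for }|u|,|u'|\le L,\qquad c_L=\frac{\kappa e^{-M^2L}}{4M}.\tag{8}$$

*(i)* Take the inverse of $\bar a_T$ on the ball of radius $L$. Extend it to a $c_L^{-1}$-Lipschitz map by Kirszbraun's theorem, and project its values onto the ball. Let $\hat u$ be this map applied to $a_T$, which is an $M$-Lipschitz function of $\tilde x$. By (7),
$$\|\hat u-u\|_2\le\frac C{c_L\sqrt d}+2\|u\,1\{|u|>L\}\|_2 .$$
Choose $L$ large, and then $h_1$ large.

*(ii)* Suppose that $N_T(Y)\to0$ along a sequence of designs and informative sets with $d\to\infty$. Pass to a subsequence along which $\bar a_T\to a$ and $\gamma_T\to\gamma$ locally uniformly. By (8), the continuous map $a$ is injective.

Fix $\omega\in\mathbb R^r$ and $c\in\mathbb R$, and let $w^*=(B_T\omega/\sqrt d,\,c)$. Then $|w^*|^2\le M^2|\omega|^2+c^2$ and $w^*\cdot\tilde x=\omega\cdot a_T+c$. The density of $N(w^*,I)$ with respect to $N(0,I)$ has $L^2$ norm $e^{|w^*|^2/2}$. With $Z$ an independent standard normal variable, Cauchy–Schwarz gives
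$$\big|\mathbb E[Y\sigma'(\omega\cdot a_T+c+|\tilde x|Z)]\big|=\big|\mathbb E_w\mathbb E[Y\sigma'((w+w^*)\cdot\tilde x)]\big|\le e^{|w^*|^2/2}N_T(Y)\to0 .$$
By (7), passing to the limit yields
$$\mathbb E\big[Y\sigma'\big(\omega\cdot a(u)+c+\sqrt{\gamma(u)}\,Z\big)\big]=0\qquad\text{for all }\omega,c .$$
Apply (4) and integrate out $Z$:
$$\mathbb E\big[\mathbb E[Y\mid u]\,e^{-\lambda^2\gamma(u)/2}\,e^{i\lambda\omega\cdot a(u)}\big]=0\qquad\text{for all }\omega .$$
Uniqueness of Fourier transforms and injectivity of $a$ force $\mathbb E[Y\mid u]=0$. This is a contradiction. $\square$

### Proof of Theorem 4.1 and Theorem 4.3(a)

*Step 1: signals.* For a candidate $\varphi$, put
$$\varphi^\circ=\varphi-\mathbb E[\varphi\mid u,x_T]\ \text{ in (E)},\qquad\varphi^\circ=\varphi-\mathbb E[\varphi\mid x_T]\ \text{ in (G)}.$$
Call $N_T(y\varphi^\circ)=N_T(f\varphi^\circ)$ the *signal* of $\varphi$. We claim that there are $\Delta>0$ and $h_0$, and a choice of $D$ in the block case, such that every informative $T$ with $|T|\ge h_0$ has the following properties.

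- **(P1)** If $S\not\subseteq T$, then some candidate whose new variables all lie in $S$ has signal at least $\Delta$.
- **(P2)** In (E), a candidate with no new variable in $S$ has signal zero. In (G), the signal of $x_j$ is at most $2M\|\mathbb E[y\mid x_{T\cup\{j\}}]-\mathbb E[y\mid x_T]\|_2$.

We first check (P2). In (E), $f$ and $\varphi$ are independent given $(u,x_T)$, so $\mathbb E[f\varphi^\circ\mid u,x_T]=0$. In (G), the displayed difference may replace $y$ in $\mathbb E[yx_j^\circ\sigma'(w\cdot\tilde x)]$, and $\|x_j^\circ\|_2\le2M$.

For (P1), define for $j\in S$
$$\zeta_j=x_j-\mathbb E[x_j\mid u]\ \text{ in (E)},\qquad\zeta_j=(\Sigma_{SS}^{-1}z_S)_j\ \text{ in (G)}.$$
Differentiating under the integral gives
$$\mathbb E[f\zeta_j\mid u]=(\partial_jF)(B_Su).\tag{9}$$
The right side is real analytic, and $u$ has a density. So if every $j\in S$ is visible, Proposition A.3(ii) gives $\Delta_0>0$ with $N_T(f\zeta_j)\ge\Delta_0$ for all $j\in S$ and all large informative $T$.

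*Linear candidates in (E).* For $j\in S\setminus T$ we have $x_j^\circ=\zeta_j$, and (P1) follows.

*Linear candidates in (G).* Let $I=S\setminus T$ and fix $j\in I$. The covariance matrix $\Gamma$ of $x_I^\circ$ is a Schur complement of $\operatorname{Cov}(x_{I\cup T})$, so $\Gamma\succeq M^{-1}I$. Put $\zeta'=(\Gamma^{-1}x_I^\circ)_j$.

The covariance of either $\zeta_j$ or $\zeta'$ with $x_S$ is the $j$th unit vector. Hence $\zeta_j-\zeta'$ is independent of $x_S$. Its covariance with $x_T$ is a vector $v$ with $|v|\le M^2$. Gaussian integration by parts, conditionally on $x_S$, gives
$$\mathbb E[(\zeta_j-\zeta')\sigma'(w\cdot\tilde x)\mid x_S]=\frac{w\cdot(v,0)}{\sqrt d}\,\mathbb E[\sigma''(w\cdot\tilde x)\mid x_S].$$
Thus $N_T(f(\zeta_j-\zeta'))\le M^2\|f\|_1/\sqrt d$, and $N_T(f\zeta')\ge\Delta_0/2$ for large $d$. Each row of $\Gamma^{-1}$ has $\ell^1$ norm at most $M\sqrt s$. Since $N_T$ is a seminorm, some variable in $I$ has signal at least $\Delta_0/(2M\sqrt s)$.

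*Block candidates in (E).* For each $J\subsetneq S$, choose $I$ as in the definition of $\ell$, and put $A=J\cup I$. If $S\cap T=J$ and $\varphi=\chi(x_A)$, then $\varphi^\circ=\chi-\mathbb E[\chi\mid u,x_J]$. This is a fixed function of $(u,x_S)$, and
$$\mathbb E[f\varphi^\circ\mid u]=\mathbb E[(g_A-g_J)\,\chi(x_A)\mid u].$$
If this vanished almost surely for every sine and cosine $\chi$ with dyadic frequency, Fourier uniqueness would give $g_A=g_J$. So it is nonzero for some such $\chi$. There are finitely many sets $J$. Choose $D\ge s$ so that all the corresponding $\chi$ are candidates, and apply Proposition A.3(ii) to each. This completes the proof of the claim.

*Step 2: choice of parameters.* Let $k=1$ for linear candidates and $k=\ell$ for blocks. Set $\tau=\Delta/2$, and take an integer $s_0>\max(s,36M^3/\Delta^2)$. Note that $s_0$ does not depend on $h$.

Let $T_0$ be the starting set. For large $h$, Chebyshev's inequality gives $h^{-1}\sum_{j\in T_0}b_jb_j^\top\succeq(\kappa/2)I$ with probability at least $7/8$. Every set used in a run arises from $T_0$ by adding at most $ks_0$ variables and deleting at most one. On this event, and for large $h$, all these sets are informative and have size between $h_0$ and $\bar d=h+ks_0$.

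We next produce the decomposition required in Proposition A.1. In (G), take $m=\mathbb E[x_j\mid x_T]$ and $\xi=0$. The function $m$ is linear, and its coefficient vector is bounded because $\operatorname{Cov}(x_T)\succeq M^{-1}I$.

In (E), write $\mathbb E[\varphi\mid u,x_T]=m^*(u,x_T)$. The function $m^*$ is Lipschitz and bounded at the origin, with constants independent of $T$. Indeed, for a linear candidate it equals $\psi_j'(b_j\cdot u)$. For a block candidate, $\chi$ is bounded and Lipschitz, and the derivative in each of the at most $k$ relevant parameters $\eta_j$ is a covariance bounded by $\sqrt M$. Take
$$m=m^*(\hat u,x_T),\qquad\xi=m^*(u,x_T)-m .$$
By Proposition A.3(i), $\|y\|_2\|\xi\|_2\le\Delta/6$ when $h$ is large.

Fix $h$ meeting all these requirements. A single $\Lambda$ now serves all sets and candidates. Apply Proposition A.1 with $\varepsilon=\Delta/6$ and $\vartheta=1/(8(s_0+\bar d))$. A run trains at most $s_0+\bar d$ networks. So with probability at least $3/4$ over its starting set and weights, a $\theta$-accurate run satisfies
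$$|\text{score}-\text{signal}|\le\Delta/3\quad\text{for every candidate at every stage.}\tag{10}$$

*Step 3: a run satisfying (10) reports $S$.* While $S\not\subseteq T$, (P1) and (10) show that the chosen candidate has signal at least $\Delta/3$. In (E), it adds a relevant variable, by (P2). In (G), it increases $\|\mathbb E[y\mid x_T]\|_2^2$ by at least $\Delta^2/(36M^2)$, and this quantity never exceeds $M$. In both cases $S\subseteq T$ after $s_0$ steps.

Now consider step 3 of the algorithm. If $j\in S$, then (P1) for $T\setminus\{j\}$ gives a candidate whose only new variable is $j$ and whose score is at least $2\Delta/3$. If $j\notin S$, every such candidate has signal zero by (P2), and so has score at most $\Delta/3$. The run therefore reports exactly $S$.

*Step 4: conclusion.* On the event of Proposition A.2, all runs are $\theta$-accurate. Given the data, they are independent and each is correct with probability at least $3/4$. By Hoeffding's inequality, more than half are correct except with probability $e^{-R/8}$. This proves (3).

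Each run evaluates $O(p^k)$ means. After scaling by a constant, each mean is a query, and Steps 2 and 3 used only $\theta$-accuracy. This gives the operation and query counts.

Finally, if $r=1$ and every $b_j^2\ge\kappa$, then every nonempty set is informative. Start from the empty set, take $h+s_0$ forward steps, and let $T_0$ consist of the first $h$ selections. The argument applies unchanged, because Propositions A.1–A.3 are uniform in $T$. $\square$

**Remark.** For given $M,\kappa,r$ and $\sigma$, the parameters in Theorem 4.1 depend on the model only through upper bounds on $s$, $h_0$ and $1/\Delta$. Let $C_i$ be the constant obtained when all three bounds equal $i$. Let $i$ and $R$ tend to infinity, with $i$ growing so slowly that $C_i\le\min(p,\sqrt n,n/\log p)$. The resulting procedure does not depend on $f$. It is consistent whenever $p\to\infty$ and $n/\log p\to\infty$.

### Proof of Theorem 4.2

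We first show that $\partial_jF\not\equiv0$ on $\mathbb R^S$ for every $j\in S$. Suppose that $F$ does not depend on $\eta_j$.

In (E), the functions $f$ and $\int f\,d\nu_j$ then have the same mean for every $\eta$. In (G), the same is true of $f$ and each of its translates along coordinate $j$. By uniqueness of Laplace transforms, these functions agree almost everywhere. So $f$ does not depend on $x_j$, contrary to Assumption 1.

*(a)* The map $u\mapsto B_Su$ is onto, so the claim follows at once.

*(b)* Write $F=P/Z$, where $P$ and $Z$ are exponential sums with frequencies in $\mathcal X$. Then
$$Z^2\,\partial_jF=\sum_{\omega\in\mathcal X+\mathcal X}c_\omega e^{\eta\cdot\omega},$$
with some $c_\omega\ne0$. After substituting $\eta=B_Su$, the frequencies $B_S^\top\omega$ are still distinct. The sum is therefore not identically zero.

*(c)* The zero set of each analytic function $\partial_jF$ is a null set. It suffices that the first column of $B_S$ avoid these $s$ sets.

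*The converse.* We use a construction that will be needed again. Fix a nonzero smooth function $\beta$ with compact support in the open cube $(a_0,(a_0+a_1)/2)^s$. Let $\pi$ be the density of $\nu_S$ on that cube. For unit vectors $v_1,\dots,v_m$, put
$$f=\tfrac12+c\,\pi^{-1}\,\partial_{v_1}\cdots\partial_{v_m}\beta\tag{11}$$
on the cube, and $f=\frac12$ elsewhere. For small $c$, the values of $f$ lie in $[0,1]$.

The derivative in (11) is nonzero, as its Fourier transform shows. By compactness of the sphere, its $L^2(dx)$ norm is bounded below uniformly in the $v_i$. Moving one coordinate of a point of the cube by $(a_1-a_0)/2$ changes the value of $f$ to $\frac12$. Moreover, the law of $x_S$ has a density bounded below on $[a_0,a_1]^s$. Hence $f$ is at $L^2$ distance at least $c'>0$ from every function that omits one of its variables. The constant $c'$ depends only on $s,m,M,\beta$ and the interval.

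If $\rho<s$, take $m=2$ and $v_1=v_2=v$ with $B_S^\top v=0$. Integrating by parts twice shows that $F(\eta)-\frac12$ is $(v\cdot\eta)^2$ times a smooth function. Since $v\cdot B_Su=0$, no variable is visible. $\square$

### Proof of Theorem 4.3(b)

We begin with a general bound. Suppose that $f_1,\dots,f_L$ are regression functions with distinct supports. Suppose also that, for some function $g(u,x)$, the differences $f_i-g$ are orthogonal with norms at most $C$.

Let the oracle answer $\mathbb E[q_0+gq_1]$ whenever this answer is valid. By Bessel's inequality, for a given query it is invalid for at most $C^2/\theta^2$ indices $i$. Fix the algorithm's randomness, and run it with these default answers. If it makes at most $Q$ queries, it gives the same output for all but $QC^2/\theta^2$ indices. Its success probability, averaged over $i$, is therefore at most
$$(1+QC^2/\theta^2)/L.\tag{12}$$

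By the definition of $\ell$, there is $J\subsetneq S$ with $g_{J\cup I}=g_J$ for all $I\subseteq S\setminus J$ of size less than $\ell$. If $\ell=1$, take $J=\emptyset$. Since $g_S\ne g_J$, we have $s'=|S\setminus J|\ge\ell$.

Keep the variables in $J$ fixed. From the group of each $j\in S\setminus J$, choose one of $p'=\lfloor c_0p\rfloor$ variables. A choice is a word of length $s'$. Each word agrees in at least $\ell$ positions with at most $2^s(p')^{s'-\ell}$ words. A greedy selection therefore gives $L\ge2^{-s}(p')^\ell$ words, any two of which agree in fewer than $\ell$ positions.

Take two of these words, and condition on $u$, on $x_J$ and on their common variables. Their remaining variables are distinct, so the two regression functions are conditionally independent. Both have conditional mean $g_J$. Their differences from $g=g_J$ are thus orthogonal, and (12) gives $Q\ge c\,\theta^2p^\ell$. $\square$

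### Proof of Theorem 4.4

*(a)* Choose $S_0\subseteq S$ of size $\rho$ whose loadings are linearly independent. Given $J\subsetneq S$, let $I=S\setminus(J\cup S_0)$ if this set is nonempty. Otherwise let $I$ be any singleton in $S\setminus J$. Then $1\le|I|\le\max(1,s-\rho)$. Put $A=J\cup I$ and $S'=S\setminus A$, and note that $S'\subseteq S_0$.

Suppose that $g_A=g_J$. Then $g_A$ does not depend on $x_I$, so it equals its average over $\nu_I$. With $\bar f=\int f\,d\nu_I$, this says that
$$\int(f-\bar f)(x_A,x_{S'})\,e^{(B_{S'}u)\cdot x_{S'}}\,d\nu_{S'}(x_{S'})=0\qquad\text{almost surely}.$$
For almost every $x_A$, the left side is analytic in $u$ and vanishes on a set of positive Lebesgue measure. It therefore vanishes for all $u$. The rows of $B_{S'}$ are independent, so $B_{S'}u$ ranges over all of $\mathbb R^{S'}$. Uniqueness of Laplace transforms gives $f=\bar f$, contrary to the relevance of the variables in $I$. Hence $\ell\le\max(1,s-\rho)$.

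Next, suppose that $j\in S\setminus J$ and $g_{J\cup\{j\}}=g_J$. Then $\mathbb E[f\zeta_j\mid u]=\mathbb E[g_J\zeta_j\mid u]=0$, so $j$ is not visible, by (9). Thus $\ell=1$ when every relevant variable is visible.

*(b)* If $s-\rho\le1$, any $f$ of the form (11) will do. Otherwise let $k=s-\rho$. For each $I\subseteq S$ of size $k-1$, choose a unit vector $v_I$ that vanishes on $I$ and satisfies $B_S^\top v_I=0$. Such a vector exists because these conditions have rank at most $s-1$. Define $f$ by (11), using all the vectors $v_I$.

For every test function $\chi$, the product $\chi(x_I)\,e^{u\cdot B_S^\top x_S}$ is constant along $v_I$. Integration by parts in that direction gives
$$\int\big(f-\tfrac12\big)\,\chi(x_I)\,e^{u\cdot B_S^\top x_S}\,d\nu_S=0 .$$
So $g_I=\frac12$ whenever $|I|=k-1$. By the tower property, the same holds for smaller $I$. Taking $J=\emptyset$ in the definition of $\ell$ gives $\ell\ge k$, and (a) gives equality.

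*(c)* Let $k=s-r$. Every $B_S$ has rank at most $r$, so the construction in (b) applies, with this $k$, to every set $S$ of size $s$. It gives functions $f_S$ with
$$\mathbb E[f_S\mid u,x_I]=\tfrac12\qquad\text{for all }I\subseteq S\text{ with }|I|<k .$$
The distance bound was proved after (11).

If $|S\cap S'|<k$, conditioning on $(u,x_{S\cap S'})$ shows that $f_S-\frac12$ and $f_{S'}-\frac12$ are orthogonal. A greedy selection gives at least
$$\binom ps\Big/\left[\binom sk\binom{p-k}{s-k}\right]\ge cp^k$$
sets whose pairwise intersections have size less than $k$. Now (12), with $g=\frac12$, gives $Q\ge c\,\theta^2p^{s-r}$. $\square$
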